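\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hds}{\mathbb{H}}
\newcommand{\Ex}{\operatorname{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Local Estimation of a Log-Density Gradient at All Temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constant factors, the minimax risk for estimating the gradient of a multivariate log-density of H\"older smoothness $\beta\ge2$. The result is uniform in the sample size $n$ and in the H\"older constant $L$, which plays the role of an inverse temperature. For $\beta>2$, a new range of sample sizes precedes the classical one. In it, the least favourable densities have thin ridges and the rate has a different exponent. A local Hyv\"arinen score estimator with spherical windows is rate optimal throughout. Its risk is negligible relative to $L$ once $n\gg L^{(d-1)/(2\beta-2)}$, whereas kernel density estimation and local moment matching with such windows require $n\gg L^{(d-1)/2}$. The main tool is an oracle inequality for score matching whose constant does not depend on the underlying distribution.
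\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Let $X_1,\ldots,X_n$ be a random sample from a distribution $P$ on $\R^d$, $d\ge2$, with a strictly positive density $f=\exp(\ell)$. We want to estimate the gradient $s:=D\ell$, and we assess an estimator $\hat s$ by its risk
\[
 \RR(\hat s,f) := \Ex\int\|\hat s(x)-s(x)\|^2 f(x)\,dx .
\]

Derivatives of $\ell$ are the input of algorithms which search for modes and ridges of $f$; see \citet{OE} and \citet{GPVW}. With this application in mind, \citet{SZD} compared local moment matching (\texttt{M}), kernel density estimation (\texttt{K}), local log-likelihood (\texttt{L}) and a new method (\texttt{H}) which localizes the score of \citet{Hy}. For a fixed density with four bounded derivatives, a refinement of (\texttt{M}) had the best rates. The behaviour of (\texttt{H}) for non-Gaussian kernels was left open.

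Ridges matter most when they are thin. Asymptotics for a fixed density do not capture this, because the bandwidth eventually drops below the thickness of every ridge. A natural model which does capture it is $f\propto\exp(-LV)$, with an unknown potential $V$ of smoothness $\beta$ and a large inverse temperature $L$. Such a density may be concentrated in curved layers of thickness $L^{-1/2}$, and these layers may cross or degenerate. We determine the minimax risk in this model for all $n$ and all large $L$, under a tail condition but without geometric assumptions. For $\beta=4$, for instance, it is of exact order
\[
 \begin{cases}
 L & \text{if } n\le L^{(d-1)/6},\\
 L^2(nL)^{-6/(d+5)} & \text{if } L^{(d-1)/6}\le n\le L^{(d+2)/3},\\
 L^2(nL^2)^{-6/(d+8)} & \text{if } n\ge L^{(d+2)/3}.
 \end{cases}
\]
The last line corresponds to the rate of the refined estimator (\texttt{M}). All three lines are attained by a version of (\texttt{H}). In contrast, (\texttt{M}) and (\texttt{K}) with compactly supported spherical kernels have worst-case risk of order at least $L$ as long as $n=O(L^{(d-1)/2})$. This is the cube of the optimal threshold.

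The closest earlier result is due to \citet{WWY}. For sub-Gaussian densities with $\beta=2$ and fixed $L$, they show that the minimax rate is $n^{-2/(d+4)}$ up to logarithmic factors, and they ask about higher smoothness. Their proof uses bandwidths of order at most $L^{-1/2}$. \citet{DKXZ} treat univariate densities which are bounded away from zero on their support. \citet{LFRXS} track the dependence on $L$, up to logarithmic factors, for univariate log-concave densities and $\beta\le2$. \citet{Liu} obtains sharp rates for Gaussian location mixtures, uniformly in the scale of the mixing distribution; like that paper, we handle the tails by summing risk bounds over a grid of cubes. The middle range above requires $\beta>2$ and does not occur in these works. For score matching in parametric families we refer to \citet{KHR}, \citet{PRS} and \citet{SJMVL}.

Our estimator and its analysis use several known ideas. Penalized score matching goes back to \citet{Cox}. Adding the evaluation point to the sample and exploiting exchangeability is a device from linear regression; see \citet{Vovk} and \citet{FW}. The double integration by parts in Section~\ref{app:oracle} is modelled on second order Stein formulae as in \citet{BZ}, and the use of Helly's theorem in Section~\ref{app:window} follows \citet{CC}.

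Section~\ref{sec:est} describes the model and the estimator. Section~\ref{sec:risk} contains the oracle inequality, the minimax theorem and the comparison with (\texttt{M}) and (\texttt{K}). The proofs are deferred to Appendix~\ref{app}.

\section{Local Estimation of the Gradient of $\log f$}
\label{sec:est}

\subsection{Preliminaries}

We fix $d\ge2$ and $\beta\ge2$ and put
\[
 k:=\lceil\beta\rceil-1,\qquad \alpha:=\min\{\beta-2,1\}.
\]
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $d$ and $\beta$, and the same dependence is understood for constants $c,C,C_1,\ldots$ We write $\|\cdot\|$ for the Euclidean norm and the induced norms of matrices and multilinear forms, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|$ for the volume of a set. The open ball with centre $y$ and radius $h$ is $B(y,h)$. For a cube $Q$ let $Q^{+t}:=Q+[-t,t]^d$.

\paragraph{The densities.}
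For $L\ge1$, let $\FF_0(\beta,L)$ be the set of probability densities $f=\exp(\ell)$ with $\ell\in\mathcal{C}^k(\R^d)$ such that for all $x,y$,
\[
 \|D^j\ell(x)\|\le L\quad(2\le j\le k),\qquad
 \|D^k\ell(x)-D^k\ell(y)\|\le L\|x-y\|^{\beta-k}.
\]
Then $s$ is Lipschitz with constant $L$. If $\beta>2$, then also $\|D^2\ell(x)-D^2\ell(y)\|\le L\|x-y\|^\alpha$. We fix the scale by a tail condition and define
\[
 \FF(\beta,L):=\Bigl\{f\in\FF_0(\beta,L):\int\exp(\|x\|^2)f(x)\,dx\le3\Bigr\}.
\]

\paragraph{The kernel function.}
Let $b:=8\beta^2+2$. The window $B=B(y,h)$ carries the weight function
\[
 w=w_{y,h}:=\chi^b,\qquad \chi(x):=\bigl(1-h^{-2}\|x-y\|^2\bigr)_+ .
\]
With $K$ denoting the probability density proportional to $w_{0,1}$ and $K_h(z):=h^{-d}K(z/h)$, we have $K_h(x-y)\asymp h^{-d}w_{y,h}(x)$.

\subsection{Local Hyv\"arinen Score Estimation}

Let $\Hds$ be the linear space of gradients of polynomials of degree at most $k$. For $q\in\Hds$ let $\|Dq\|_B^2$ be the average of $\|Dq\|_F^2$ over $B$. Since $\Hds$ has finite dimension, rescaling shows that $\sup_B\|Dq\|_F\lesssim\|Dq\|_B$.

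To estimate $s$ at a point $x\in B$, put $X_0:=x$ and choose a penalty parameter $\lambda>0$. Let $\hat q$ be the minimizer of
\begin{equation}
\label{eq:score}
 \sum_{i=0}^n\bigl(2^{-1}w\|q\|^2+\dv(wq)\bigr)(X_i)+2^{-1}\lambda\|Dq\|_B^2
\end{equation}
over $q\in\Hds$, and set $\hat s_{y,h}(x):=\hat q(x)$. The quadratic part of \eqref{eq:score} is positive definite as soon as one of the points $X_i$ lies in $B$. Thus $\hat q$ is the unique solution of a linear system. Finally we average over the windows containing $x$:
\[
 \hat s_h^{\mathtt H}(x):=\int K_h(x-y)\,\hat s_{y,h}(x)\,dy .
\]
For $k=2$, and without the term $i=0$ and the penalty, \eqref{eq:score} is a multiple of the local Hyv\"arinen score of \citet{SZD}.

\subsection{Choice of the Penalty}
\label{sec:penalty}

A good value of $\lambda$ is the squared thickness of the distribution near $y$. We estimate this thickness from a second, independent sample $X_1',\ldots,X_n'$. Splitting one sample into halves will affect only the constants in our results.

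Let $\tilde B:=B(y,2h)$ and $\tilde w:=w_{y,2h}$. With independent uniform variables $U_i$ on $[0,1]$, retain $X_i'$ if $U_i<\tilde w(X_i')$. Let $m:=\binom{k-1+d}{d}+4$, and let $Y_1,\ldots,Y_m$ be the first $m$ retained points. Write $\Pi_j$ for the closed convex set of real polynomials $g$ of degree at most $k-1$ such that $\partial_jg\ge1$ on $\tilde B$. Then
\[
 \hat\tau:=\min_{1\le j\le d}\ \inf_{g\in\Pi_j}\ \max_{1\le i\le m}|g(Y_i)|
\]
measures the thinnest curved slab containing $Y_1,\ldots,Y_m$. We put $\hat\tau:=\infty$ if $k=1$ or if fewer than $m$ points are retained. Our choice is
\begin{equation}
\label{eq:lambda}
 \lambda:=\min\{\hat\tau^2,\kappa_0^{-1}\}\quad\text{with}\quad\kappa_0:=h^{-2}+Lh^\alpha .
\end{equation}

\section{Finite Sample Properties}
\label{sec:risk}

\subsection{An Oracle Inequality}

The risk in a single window is
\[
 R(y):=\Ex\int w_{y,h}\,\|\hat s_{y,h}-s\|^2f .
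\]

\begin{thm}[Oracle inequality for (\texttt{H})]
\label{thm:oracle}
Let $f$ be any probability density such that $s=D\log f$ exists and is Lipschitz continuous on $B=B(y,h)$. Suppose that $Ds\succeq-\kappa I_d$ almost everywhere on $B$ for some $\kappa\ge0$. Then for all $n\ge1$ and every fixed $\lambda>0$,
\[
 R(y)\le\inf_{q\in\Hds}\Bigl[\int w\|q-s\|^2f
 +\Bigl(\lambda\|Dq\|_B^2+C(\kappa+h^{-2}+\lambda^{-1})\Bigr)\min\{P(B),n^{-1}\}\Bigr].
\]
\end{thm}

The bound involves neither $\sup_Bf/\inf_Bf$ nor the condition number of a Gram matrix. Hence the window may be much wider than a ridge passing through it. A first consequence is adaptation to low-dimensional structure.

\begin{cor}
\label{cor:dim}
Let $f\in\FF_0(\beta,L)$, $L^{-1/2}\le h\le1$ and $\lambda=1/L$. If $S$ is any union of $N$ balls of radius $h$, then
\[
 L^{-1}\RR(\hat s_h^{\mathtt H},f)\lesssim Lh^{2\beta-2}+N/n+P(\R^d\setminus S).
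\]
\end{cor}

For example, let $\beta>2$ and $L\to\infty$. Suppose that all but $o(1)$ of the mass lies within distance $L^{-1/2}\log L$ of a fixed finite union of compact $t$-dimensional submanifolds, which may intersect. Then the risk is $o(L)$ for a suitable $h$ as soon as $n\gg L^{t/(2\beta-2)}$.

\subsection{The Minimax Risk}

Define
\[
 n_0:=L^{\frac{d-1}{2\beta-2}},\qquad
 n_1:=L^{\frac{2\beta+d}{2+\alpha}-2},\qquad
 \gamma:=\frac{\alpha(2\beta-2)}{2\beta-2+\alpha(d-1)} .
\]
Then $1\le n_0\le n_1$ and $0\le\gamma<1$. For real $n>0$ let
\[
 \rho(n,L):=\begin{cases}
 L & \text{if } n\le n_0,\\
 L\,(n_0/n)^\gamma & \text{if } n_0\le n\le n_1,\\
 L^2(nL^2)^{-(2\beta-2)/(2\beta+d)} & \text{if } n\ge n_1 .
 \end{cases}
\]
This function is nonincreasing and continuous in $n$. Both formulae for $\rho(n_1,L)$ give $L^{2-(2\beta-2)/(2+\alpha)}$.

The final estimator $\hat s^{\mathtt H}$ uses larger bandwidths in the tails. Partition $\R^d$ into unit cubes $Q$ with integer vertices, and let
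\[
 \mu_Q:=\min\bigl\{1,\,3\exp(-\dist(0,Q^{+3})^2)\bigr\}.
\]
If $\rho(n\mu_Q,L)=L$, put $\hat s^{\mathtt H}:=0$ on $Q$. Otherwise put $\hat s^{\mathtt H}:=\hat s^{\mathtt H}_h$ on $Q$, with the penalty \eqref{eq:lambda} and with $h$ given by $L^2h^{2\beta-2}=\rho(n\mu_Q,L)$. Here is the main result.

\begin{thm}[Minimax risk at all temperatures]
\label{thm:main}
There is a constant $L_0=L_0(d,\beta)$ such that for all $L\ge L_0$ and all $n\ge1$,
\[
 \inf_{\hat s}\sup_{f\in\FF(\beta,L)}\RR(\hat s,f)
 \ \asymp\ \sup_{f\in\FF(\beta,L)}\RR(\hat s^{\mathtt H},f)
 \ \asymp\ \rho(n,L),
\]
where the infimum extends over all, possibly randomized, estimators.
\end{thm}

Some lower bound on $L$ is needed because $\FF(\beta,L)$ is empty for $L$ close to zero.

\paragraph{Rates of convergence.}
For $n\le n_0$, no estimator improves on $\hat s=0$ by more than a constant factor. For $n\ge n_1$ we obtain the usual exponent for estimating a first derivative. In between there are three possibilities.

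If $\beta\ge3$, then
\[
 \rho(n,L)=L^2(nL)^{-(2\beta-2)/(2\beta+d-3)} .
\]
The least favourable densities have one ridge of dimension $d-1$ and thickness $L^{-1/2}$. Indeed, $\rho(n,L)/L^2$ is the squared error of nonparametric regression in $d-1$ variables with smoothness $\beta-1$ and noise variance $1/L$. Displacing the crest of the ridge by $t$ changes $s$ by about $Lt$.

If $2<\beta<3$, the least favourable densities have many parallel ridges. Their spacing is $(\rho/L)^{1/(\beta-2)}$, which shrinks as $n$ grows, and their thickness is $\rho^{-1/2}$. The two lengths meet at $n_1=L^{d/\beta}$.

If $\beta=2$, then $\gamma=0$, and the risk stays of order $L$ up to $n_1=L^{d/2}$.

\subsection{Kernel Density Estimation and Local Moment Matching}

The paradigms (\texttt{K}) and (\texttt{M}) estimate $f$ and $Df$ linearly and take the quotient. This leads to estimators
\begin{equation}
\label{eq:ratio}
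 \hat s(x)=\frac{\sum_{i=1}^nG_1(h^{-1}(X_i-x))}{h\sum_{i=1}^nG_0(h^{-1}(X_i-x))},
\end{equation}
which we set to $0$ if the denominator vanishes. They fail already for a flat Gaussian ridge. For $L\ge4d$, let $f_L$ be the centred Gaussian density with independent components of variances $(4d)^{-1},\ldots,(4d)^{-1},L^{-1}$. It belongs to $\FF(\beta,L)$ for every $\beta\ge2$.

\begin{thm}[Lower bound for (\texttt{K}) and (\texttt{M})]
\label{thm:linear}
Let $G_0:\R^d\to\R$ and $G_1:\R^d\to\R^d$ be bounded and measurable with compact support. Suppose that $G_0$ is continuous and $\int_{\R^{d-1}}G_0(z,0)\,dz\ne0$. If $L\to\infty$, $h\to0$ and $n=O(L^{(d-1)/2})$, then the estimator \eqref{eq:ratio} satisfies $\liminf L^{-1}\RR(\hat s,f_L)>0$.
\end{thm}

The conditions on $G_0$ hold for (\texttt{K}) and for both versions of (\texttt{M}) in \citet{SZD}, whenever their kernel $K_o$ is continuous, compactly supported and spherically symmetric. There $G_0(z)=K_o(z)(1-t(\|z\|^2-d))$ with $t\ge0$, and $\Ex\|Z\|^2=d$ for $Z\sim K_o$. In polar coordinates, the integral is a positive multiple of $\Ex\|Z\|^{-1}-t\operatorname{Cov}(\|Z\|^2,\|Z\|^{-1})>0$.

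\subsection{Conclusions}

The ranking of the paradigms changes when thin ridges are admitted. For $\beta>2$, the sample size at which (\texttt{H}) begins to work is $n_0$, and this is optimal. For (\texttt{K}) and (\texttt{M}) it is at least $n_0^{\beta-1}$. The reason is that a polynomial model for $\log f$ remains accurate in windows in which $f$ itself varies by many orders of magnitude.

Our tuning parameters depend on $\beta$ and $L$. We do not treat adaptation to these quantities, estimation of $D^2\ell$, or the paradigm (\texttt{L}).

\begin{thebibliography}{99}

\bibitem[Bellec and Zhang(2021)]{BZ}
P.~C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} 49, 2021.

\bibitem[Brudnyi and Ganzburg(1973)]{BG}
Yu.~A. Brudnyi and M.~I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7, 1973.

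\bibitem[Calafiore and Campi(2005)]{CC}
G. Calafiore and M.~C. Campi. Uncertain convex programs: randomized solutions and confidence levels. \emph{Math. Program.} 102, 2005.

\bibitem[Cox(1985)]{Cox}
D.~D. Cox. A penalty method for nonparametric estimation of the logarithmic derivative of a density function. \emph{Ann. Inst. Statist. Math.} 37, 1985.

\bibitem[Dou et~al.(2024)]{DKXZ}
Z. Dou, S. Kotekal, Z. Xu and H.~H. Zhou. From optimal score matching to optimal sampling. arXiv:2409.07032, 2024.

\bibitem[Forster and Warmuth(2002)]{FW}
J. Forster and M.~K. Warmuth. Relative expected instantaneous loss bounds. \emph{J. Comput. System Sci.} 64, 2002.

\bibitem[Genovese et~al.(2014)]{GPVW}
C.~R. Genovese, M. Perone-Pacifico, I. Verdinelli and L. Wasserman. Nonparametric ridge estimation. \emph{Ann. Statist.} 42, 2014.

\bibitem[Hyv\"arinen(2005)]{Hy}
A. Hyv\"arinen. Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.} 6, 2005.

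\bibitem[Koehler et~al.(2022)]{KHR}
F. Koehler, A. Heckett and A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. arXiv:2210.00726, 2022.

\bibitem[Lewis et~al.(2025)]{LFRXS}
R.~M. Lewis, O.~Y. Feng, H.~W.~J. Reeve, M. Xu and R.~J. Samworth. Learning the score under shape constraints. arXiv:2512.14624, 2025.

\bibitem[Liu(2026)]{Liu}
J. Liu. Sharp minimax rates for estimating Gaussian mixture scores under tail constraints. arXiv:2612.20249, 2026.

\bibitem[Ozertem and Erdogmus(2011)]{OE}
U. Ozertem and D. Erdogmus. Locally defined principal curves and surfaces. \emph{J. Mach. Learn. Res.} 12, 2011.

\bibitem[Pabbaraju et~al.(2023)]{PRS}
C. Pabbaraju, D. Rohatgi, A. Sevekari, H. Lee, A. Moitra and A. Risteski. Provable benefits of score matching. arXiv:2306.01993, 2023.

\bibitem[Smedira et~al.(2026)]{SJMVL}
D. Smedira, A. Jayakumar, S. Misra, M. Vuffray and A.~Y. Lokhov. Finite sample bounds for learning with score matching. arXiv:2605.14168, 2026.

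\bibitem[Str\"ahl et~al.(2018)]{SZD}
C. Str\"ahl, J.~F. Ziegel and L. D\"umbgen. Local estimation of a multivariate density and its derivatives. arXiv:1812.09322, 2018.

\bibitem[Tsybakov(2009)]{Ts}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Vovk(2001)]{Vovk}
V. Vovk. Competitive on-line statistics. \emph{Int. Stat. Rev.} 69, 2001.

\bibitem[Wibisono et~al.(2024)]{WWY}
A. Wibisono, Y. Wu and K.~Y. Yang. Optimal score estimation via empirical Bayes smoothing. arXiv:2402.07747, 2024.

\end{thebibliography}

\appendix
\section{Appendix: Proofs and Auxiliary Results}
\label{app}

Two elementary facts will be used repeatedly. First, by Jensen's inequality, for any Borel set $Q$,
\begin{equation}
\label{eq:jensen}
 \Ex\int_Q\|\hat s_h^{\mathtt H}-s\|^2f\lesssim h^{-d}\int_{\{y:\dist(y,Q)<h\}}R(y)\,dy .
\end{equation}
Second, let $f\in\FF_0(\beta,L)$ and $h\le1$, and let $q^*\in\Hds$ be the gradient of the Taylor polynomial of $\ell$ of degree $k$ at $y$. If $\beta=2$, then $Dq^*=0$. On $\tilde B=B(y,2h)$, Taylor's formula gives
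\begin{equation}
\label{eq:taylor}
 \|q^*-s\|\lesssim Lh^{\beta-1}
 \quad\text{and, if $\beta>2$,}\quad
 \|Dq^*-D^2\ell(y)\|+\|D^2\ell-D^2\ell(y)\|\le C_1Lh^\alpha .
\end{equation}

\subsection{The Oracle Inequality}
\label{app:oracle}

\begin{proof}[\bf Proof of Theorem~\ref{thm:oracle}]
Let $X_0\sim P$ be independent of the sample, and let $\Omega$ be the event that at least one of $X_0,\ldots,X_n$ lies in $B$. For a vector field $u$ vanishing outside $B$ we write $\delta u:=\dv u+u^\top s$. Let $D_i$ be the gradient with respect to $X_i$. If $u$ is continuously differentiable and $F$ is a bounded Lipschitz function of $(X_0,\ldots,X_n)$, then integration by parts gives
\begin{equation}
\label{eq:ibp}
 \Ex[F\,\delta u(X_i)]=-\Ex[u(X_i)^\top D_iF].
\end{equation}

\smallskip\noindent\textbf{Step 1 (exchangeability).}
Fix a basis $(\phi_j)_j$ of $\Hds$, and put $u_j:=w\phi_j$ and $\Xi_j:=\sum_{i=0}^n\delta u_j(X_i)$. Let $G$ be the matrix of the quadratic form $q\mapsto\sum_{i=0}^n(w\|q\|^2)(X_i)+\lambda\|Dq\|_B^2$, and let
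\[
 \Phi(q):=\sum_{i=0}^n(w\|q-s\|^2)(X_i)+\lambda\|Dq\|_B^2 .
\]
We identify $q$ with its coefficient vector. Up to a term not depending on $q$, twice the functional \eqref{eq:score} equals $\Phi(q)+2\Xi^\top q$. On $\Omega$ we may write $\Phi(q)=\Phi(\tilde q)+(q-\tilde q)^\top G(q-\tilde q)$ with the minimizer $\tilde q$ of $\Phi$. Hence $\hat q=\tilde q-G^{-1}\Xi$ and
\[
 \Phi(\hat q)=\min\Phi+\Xi^\top G^{-1}\Xi .
\]
The field $\hat q$ is a symmetric function of $X_0,\ldots,X_n$, so $(n+1)R(y)\le\Ex[\one_\Omega\Phi(\hat q)]$. Moreover, $\Pr(\Omega)/(n+1)\le\min\{P(B),n^{-1}\}$. It therefore suffices to prove that
\begin{equation}
\label{eq:goal}
 \Ex[\one_\Omega\,\Xi^\top G^{-1}\Xi]\lesssim\tau^{-2}\Pr(\Omega),
 \qquad\text{where }\tau^{-2}:=\kappa+h^{-2}+\lambda^{-1}.
\end{equation}
By monotone convergence we may replace $G^{-1}$ with $A:=(G+\eps I)^{-1}$, provided that our bounds do not depend on $\eps>0$. Put $T:=\Xi^\top A\Xi$, a bounded random variable, and
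\begin{align*}
 \Gamma_0(A,x)&:=\sum_{j,l}A_{jl}\,\phi_j(x)^\top\phi_l(x),
 &H_0&:=\sum_{i=0}^nw(X_i)\Gamma_0(A,X_i),\\
 \Gamma_1(A,x)&:=\sum_{j,l}A_{jl}\tr\bigl(D\phi_j(x)^\top D\phi_l(x)\bigr),
 &H_1&:=\sum_{i=0}^nw(X_i)^2\Gamma_1(A,X_i).
\end{align*}
Note that $H_0\le\one_\Omega\tr(AG)\le\one_\Omega\dim\Hds$.

\smallskip\noindent\textbf{Step 2 (integration by parts).}
We show that
\begin{equation}
\label{eq:step2}
 \Ex T\lesssim\Ex H_1+(\kappa+h^{-2})\Ex H_0 .
\end{equation}
The product rule yields, almost everywhere,
\[
 u_j^\top D(\delta u_l)=\delta(Du_l\,u_j)-\tr(Du_j\,Du_l)+u_j^\top Ds\,u_l .
\]
Apply \eqref{eq:ibp} with $u=u_j$ and $F=A_{jl}\Xi_l$, insert this identity, and apply \eqref{eq:ibp} again with $u=Du_l\,u_j$ and $F=A_{jl}$. The result is $\Ex T=\Ex(T_1+T_2+T_3+T_4)$, where
\begin{align*}
 T_1&:=-\sum_{i,j,l}\Xi_l\,u_j(X_i)^\top D_iA_{jl},
 &T_2&:=\sum_{i,j,l}(Du_l\,u_j)(X_i)^\top D_iA_{jl},\\
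 T_3&:=\sum_{i,j,l}A_{jl}\tr(Du_j\,Du_l)(X_i),
 &T_4&:=-\sum_{i,j,l}A_{jl}\,(u_j^\top Ds\,u_l)(X_i).
\end{align*}
If $G+\eps I$ is regarded as a quadratic form on $\Hds$, then $T,T_1,\ldots,T_4,H_0,H_1$ do not depend on the basis. To bound them at a given sample, we may thus use a basis in which $A=I$ at that sample. With $\psi_j:=\sqrt w\,\phi_j$ we then have
\[
 T=\|\Xi\|^2,\qquad\sum_i\|\psi_j(X_i)\|^2\le1,\qquad D_iA_{jl}=-D(\psi_j^\top\psi_l)(X_i).
\]
Furthermore $\|D\sqrt w\|\le b/h$ and
\[
 \sqrt w\,D\psi_j=wD\phi_j+\psi_j(D\sqrt w)^\top,\qquad
 Du_j=wD\phi_j+2\psi_j(D\sqrt w)^\top .
\]
Since $\|D_iA_{jl}\|\le\|D\psi_j(X_i)\|+\|D\psi_l(X_i)\|$, it follows that
\[
 \sum_{i,j}\|Du_j(X_i)\|_F^2+\sum_{i,j,l}w(X_i)\|D_iA_{jl}\|^2\lesssim H_*:=H_1+h^{-2}H_0 .
\]
Writing $u_j=\sqrt w\,\psi_j$ and using the Cauchy--Schwarz inequality, we obtain $|T_1|\lesssim(TH_*)^{1/2}$ and $|T_2|+|T_3|\lesssim H_*$. The assumption on $Ds$ gives $T_4\le\kappa H_0$. Thus $\Ex T\le2^{-1}\Ex T+C\Ex H_*+\kappa\Ex H_0$, which implies \eqref{eq:step2}.

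\smallskip\noindent\textbf{Step 3 (moving one observation).}
It remains to show that $\Ex H_1\lesssim\tau^{-2}\Ex H_0$. Fix $X_1,\ldots,X_n$, and let $A(x)$ be the value of $A$ when $X_0=x$. For $x\in B$ put $r(x):=\tau\chi(x)/4$, and consider a point $z$ with $\|z-x\|\le r(x)$. The function $\chi$ is Lipschitz with constant $2/h\le2/\tau$, so
\begin{equation}
\label{eq:chi}
 1/2\le\chi(z)/\chi(x)\le3/2 .
\end{equation}
In particular, $z\in B$ and $w(z)\asymp w(x)$. As $r(x)^2\le\lambda$, every $q\in\Hds$ satisfies
\[
 w(z)\|q(z)\|^2\lesssim w(x)\|q(x)\|^2+\lambda\|Dq\|_B^2 .
\]
Consequently $A(z)^{-1}\preceq CA(x)^{-1}$, that is, $A(x)\preceq CA(z)$.

Let $B_+(x)$ be a half of the ball $B(x,r(x))$ on which $(z-x)^\top s(x)\ge0$. There $\ell(z)\ge\ell(x)-\kappa r(x)^2/2$, so $f(z)\ge f(x)/2$. Equivalence of norms on polynomials, after translation, rotation and scaling, gives
\[
 \|Dq(x)\|_F^2\lesssim r(x)^{-d-2}\int_{B_+(x)}\|q\|^2\qquad(q\in\Hds).
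\]
We apply this to the eigenvectors of $A(x)$. Since $w(x)r(x)^{-2}\le16\tau^{-2}$, the preceding estimates combine to
\[
 w(x)^2\Gamma_1(A(x),x)f(x)\lesssim\tau^{-2}r(x)^{-d}\int_{B(x,r(x))}w(z)\Gamma_0(A(z),z)f(z)\,dz .
\]
By \eqref{eq:chi}, $\|z-x\|\le r(x)$ implies $2r(z)/3\le r(x)\le2r(z)$. Hence $\int_Br(x)^{-d}\one\{\|z-x\|\le r(x)\}\,dx\lesssim1$ for each $z$. Integration over $x$, and then over $X_1,\ldots,X_n$, gives
\[
 \Ex[w(X_0)^2\Gamma_1(A,X_0)]\lesssim\tau^{-2}\Ex[w(X_0)\Gamma_0(A,X_0)].
\]
By exchangeability, $\Ex H_1\lesssim\tau^{-2}\Ex H_0$. Together with \eqref{eq:step2} this proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:dim}]
Theorem~\ref{thm:oracle} with $q=q^*$ and $\kappa=L$ gives $R(y)\lesssim L^2h^{2\beta-2}P(B)+L\min\{P(B),n^{-1}\}$. The centres of windows meeting $S$ form a set of volume $\lesssim Nh^d$. The integral of $P(B(y,h))$ over all other centres is $\lesssim h^dP(\R^d\setminus S)$. Now apply \eqref{eq:jensen}.
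\end{proof}

\subsection{The Risk in a Single Window}
\label{app:window}

In this section and the next, $f\in\FF_0(\beta,L)$, $h\le1$, and $\lambda$ is given by \eqref{eq:lambda}. Define
\[
 p=p(y):=\int\tilde wf,\qquad\bar p=\bar p(y):=P(\tilde B),\qquad\tilde f:=\tilde wf/p .
\]
Then $w\le\tilde w$ and $P(B)\lesssim p\le\bar p$. Let $\mathcal E$ be the event that at least $m$ points are retained. Given $\mathcal E$, the points $Y_1,\ldots,Y_m$ are independent with density $\tilde f$. We also need the integrals
\[
 a=a(y):=\int_{\tilde B}\|D\log\tilde w\|^2\tilde f,\qquad
 J:=\int_{\tilde B}\|s\|^2\tilde f,\qquad
 \tilde J:=\int_{\tilde B}\|D\log\tilde f\|^2\tilde f\le2a+2J .
\]
With $\theta:=2/b$ we have $\|D\log\tilde w\|^2\le b^2h^{-2}\tilde w^{-\theta}$, so H\"older's inequality gives
\begin{equation}
\label{eq:a}
 a\le b^2h^{-2}(\bar p/p)^\theta .
\end{equation}
Let $\bar\kappa$ be the essential supremum of $\|Ds\|$ on $\tilde B$. The identity $\int s^\top D\tilde f=-\int\tilde f\dv s$ implies $J\le(aJ)^{1/2}+d\bar\kappa$, whence
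\begin{equation}
\label{eq:J}
 J\le a+2d\bar\kappa .
\end{equation}

\begin{lem}
\label{lem:tau}
If $\beta>2$, then $\Ex(\hat\tau^{-2}\mid\mathcal E)\lesssim\tilde J$.
\end{lem}

\begin{proof}
We work conditionally on $\mathcal E$. Fix $j$ and $t>0$. If $g\in\Pi_j$, then $\{|g|\le t\}\cap\tilde B$ meets each line parallel to the $j$-th axis in a set of length at most $2t$. On such a line, $\tilde f$ is bounded by half of its total variation. Therefore
\begin{equation}
\label{eq:smallball}
 \Pr(|g(Y_1)|\le t)\le t\int|\partial_j\tilde f|\le t\tilde J^{1/2}.
\end{equation}

We identify polynomials of degree at most $k-1$ with their coefficient vectors in $\R^{m-4}$. Let $E_i:=\{g:|g(Y_i)|\le t\}$. For $S\subset\{1,\ldots,m\}$, let $g_S$ be the unique element of minimal Euclidean norm in the closed convex set $\Pi_j\cap\bigcap_{i\in S}E_i$, if this set is nonempty.

Suppose that $g_*:=g_{\{1,\ldots,m\}}$ exists. Then the convex sets $E_0:=\{g\in\Pi_j:\|g\|<\|g_*\|\}$ and $E_1,\ldots,E_m$ have empty intersection. By Helly's theorem, some $m-3$ of them already have empty intersection. So there is a set $S$ of size $m-3$ with $E_0\cap\bigcap_{i\in S}E_i=\emptyset$, which means that $g_S=g_*$. In particular, $|g_S(Y_i)|\le t$ for the three indices $i\notin S$.

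For fixed $S$, the polynomial $g_S$ is independent of these three points. By \eqref{eq:smallball} and a union bound over $S$ and $j$, we get $\Pr(\hat\tau<t)\lesssim(t^2\tilde J)^{3/2}$. Hence $\Ex\hat\tau^{-2}\lesssim\tilde J+\int_{\tilde J}^\infty(\tilde J/v)^{3/2}\,dv\lesssim\tilde J$.
\end{proof}

\begin{lem}
\label{lem:window}
Let $\beta>2$ and $\kappa(y):=\|D^2\ell(y)\|$. There is a constant $C_2$ such that
\[
 R(y)\lesssim L^2h^{2\beta-2}p(y)+\Bigl(\kappa_0+a(y)+\kappa(y)\one\{\|s(y)\|\le C_2h\kappa(y)\}\Bigr)\min\{p(y),n^{-1}\}.
\]
\end{lem}

\begin{proof}
Put $\Lambda:=\kappa_0+a+\kappa(y)$. By \eqref{eq:taylor} and \eqref{eq:J}, each of $\bar\kappa$, $J$ and $\tilde J$ is $\lesssim\Lambda$. We first show that
\begin{equation}
\label{eq:window}
 R(y)\lesssim L^2h^{2\beta-2}p+\Lambda\min\{p,n^{-1}\},
\end{equation}
by applying Theorem~\ref{thm:oracle} conditionally on the second sample and the $U_i$.

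On $\mathcal E$ we take $q=q^*$. Lemma~\ref{lem:tau} gives $\Ex(\lambda^{-1}\mid\mathcal E)\lesssim\Lambda$. If $\kappa(y)\le2dC_1\kappa_0$, then $\lambda\|Dq^*\|_B^2\lesssim\kappa_0$. Otherwise choose $j,l$ with $|\partial_j\partial_l\ell(y)|\ge\kappa(y)/d$. By \eqref{eq:taylor}, one of the polynomials $\pm2d\,q_l^*/\kappa(y)$ belongs to $\Pi_j$. Hence
\[
 \lambda\|Dq^*\|_B^2\lesssim\hat\tau^2\kappa(y)^2\lesssim\sum_{i=1}^m\|q^*(Y_i)\|^2 ,
\]
and the conditional expectation of the sum is $\lesssim J+L^2h^{2\beta-2}$. In both cases the contribution of $\mathcal E$ to $R(y)$ satisfies \eqref{eq:window}.

On the complement of $\mathcal E$ we have $\lambda^{-1}=\kappa_0$, and we take $q=0$. The approximation error is then at most $pJ$. The number $N$ of retained points is binomial with parameters $n$ and $p$, so $\Pr(N<m)\le m\Ex[(N+1)^{-1}]\le m/(np)$. Thus $pJ\Pr(N<m)\lesssim\Lambda\min\{p,n^{-1}\}$, and \eqref{eq:window} follows.

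Finally suppose that $\kappa(y)\ge\kappa_0+a$. Then $\bar\kappa\lesssim\kappa(y)$ and $J\lesssim\kappa(y)\le h^2\kappa(y)^2$. Some $z\in\tilde B$ satisfies $\|s(z)\|^2\le J$, so $\|s(y)\|\le J^{1/2}+2h\bar\kappa\le C_2h\kappa(y)$. Hence $\Lambda\le2(\kappa_0+a)$ whenever the indicator in the lemma vanishes.
\end{proof}

\subsection{Summation over Windows}

By Lemma~\ref{lem:window}, large curvature is costly only where the gradient is comparatively small. The next lemma shows that such places are rare, whatever the geometry of $f$.

\begin{lem}
\label{lem:ridge}
Let $\beta>2$, $\eps>0$ and $0<\omega\le1$. For every unit cube $Q$,
\[
 \int_Q\kappa(y)\,\one\{\|s(y)\|\le\eps\kappa(y),\ \kappa(y)\ge4L\omega^\alpha\}\,dy\lesssim\eps L\omega^{\alpha-1}.
\]
\end{lem}

\begin{proof}
Fix a finite $1/4$-net of the unit sphere. For each symmetric matrix $A$, some $v$ in this net satisfies $|v^\top Av|\ge\|A\|/2$. Consider a line $t\mapsto x+tv$ in one of these directions, and let $u(t):=v^\top s(x+tv)$ on the compact interval where the line meets the closure of $Q$. This interval has length at most $\sqrt d$. By Fubini's theorem it suffices to show that
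\[
 \int|u'|\,\one\{|u|\le2\eps|u'|,\ |u'|\ge2L\omega^\alpha\}\,dt\lesssim\eps L\omega^{\alpha-1}.
\]
Let $T$ be a connected component of $\{|u'|>L\omega^\alpha\}$, and put $M_T:=\sup_T|u'|$. Only components with $M_T\ge2L\omega^\alpha$ contribute. Since $u$ is monotone on $T$, the contribution of $T$ is at most $\int_T|u'|\one\{|u|\le2\eps M_T\}\le4\eps M_T$.

If $T$ is the whole interval, we use $M_T\le L\le L\omega^{\alpha-1}$. Otherwise $|u'|=L\omega^\alpha$ at an endpoint of $T$, and H\"older continuity of $u'$ gives
\[
 L\omega^\alpha\le M_T/2\le M_T-L\omega^\alpha\le L|T|^\alpha .
\]
Thus $|T|\ge\omega$ and $M_T\le2L\omega^{\alpha-1}|T|$. Summing over $T$ proves the claim.
\end{proof}

The term $a(y)$ is large if the mass of $\tilde B$ lies near its boundary. To control it we use the Remez inequality of \citet{BG}: if $W\subset\R^d$ is a convex body, $E\subset W$ has positive volume and $g$ is a polynomial of degree at most $k$, then $\sup_W|g|\le(4d|W|/|E|)^k\sup_E|g|$.

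\begin{lem}
\label{lem:edge}
If $Q$ is a unit cube and $P(Q^{+2})\le\mu$, then
\[
 h^{-d}\int_Qa(y)\min\{p(y),n^{-1}\}\,dy\lesssim\mu L^2h^{2\beta-2}+h^{-2}\min\{\mu,(nh^d)^{-1}\}.
\]
\end{lem}

\begin{proof}
By \eqref{eq:a}, $ap\lesssim h^{-2}\bar p$, so the left-hand side is $\lesssim h^{-2}\mu$. This settles the case $Lh^\beta\ge1$. In the remaining case it suffices to prove the bound $\mu L^2h^{2\beta-2}+(nh^{d+2})^{-1}$.

Put $r:=L^{-1/\beta}$ and $\eta:=h/r<1$. Divide $Q$ into congruent cubes $W$ with side length in $[r/2,r]$, and let $\mu_W:=P(W^{+2r})$. Then $\sum_W\mu_W\lesssim\mu$. We claim that
\begin{equation}
\label{eq:edge}
 |W|^{-1}\int_W(\bar p/p)^\theta\min\{np,1\}\,dy\lesssim1+n\mu_W\eta^{d+2\beta}.
\end{equation}
Multiplying by $|W|/(nh^{d+2})$ and summing over $W$ then gives the result, because of \eqref{eq:a} and $\eta^{2\beta}=L^2h^{2\beta}$.

Since $Lr^\beta=1$, Taylor's formula shows that $f\asymp f_W\exp(-g)$ on $W^{+2r}$. Here $f_W>0$ is a number, and $g$ is a polynomial of degree at most $k$ whose minimum on $W^{+2r}$ is $0$. Let $M$ be its maximum there. By equivalence of norms, $\|Dg\|\le C_3M/r$ on $W^{+2r}$. If $M\eta\le1$, then $f$ varies by a bounded factor on $B(y,2h)$ for each $y\in W$. Hence $\bar p\lesssim p$, and \eqref{eq:edge} holds.

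Now let $M\eta>1$. The integrand in \eqref{eq:edge} is at most $(n\bar p)^\theta$. Consider
\[
 W_1:=\{y\in W:g(y)\le(2C_3+1)M\eta^{1/2}\}.
\]
The Remez inequality on $W^{+2r}$ gives $|W_1|\lesssim\eta^{1/(2k)}|W|$. The average of $\bar p$ over $W$ is $\lesssim\mu_W\eta^d$. By H\"older's inequality,
\[
 |W|^{-1}\int_{W_1}(n\bar p)^\theta\lesssim(n\mu_W\eta^d)^\theta\eta^{(1-\theta)/(2k)}\le(n\mu_W\eta^{d+2\beta})^\theta ,
\]
where the last step uses $b\ge8k\beta+2$.

If $y\in W\setminus W_1$, then $g\ge M\eta^{1/2}\ge M^{1/2}$ on $B(y,2h)$. On the other hand, $g\le C_3$ at all points of $W^{+2r}$ within distance $r/M$ of a minimizer, so $\mu_W\gtrsim f_W(r/M)^d$. Therefore
\[
 \bar p(y)\lesssim f_Wh^d\exp(-M^{1/2})\lesssim\mu_W\eta^dM^d\exp(-M^{1/2})\lesssim\mu_W\eta^dM^{-2\beta}\le\mu_W\eta^{d+2\beta}.
\]
As $t^\theta\le1+t$ for $t\ge0$, the last two displays imply \eqref{eq:edge}.
\end{proof}

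\subsection{The Minimax Risk}

Both halves of the proof use the same parameters. Let $\nu\ge n_0$ be real, with $\nu\ge n_1$ if $\beta=2$. Put $\rho:=\rho(\nu,L)$ and define $h$ by $L^2h^{2\beta-2}=\rho$. Then $h\le L^{-1/(2\beta-2)}$, and $h$ is a decreasing function of $\nu$ which equals $L^{-1/(2+\alpha)}$ at $\nu=n_1$. For $\beta>2$ we have $1/\gamma=1/\alpha+(d-1)/(2\beta-2)$, so $\nu h^{d-1}(\rho/L)^{1/\alpha}=1$ whenever $\nu\le n_1$. Hence one of the following cases applies:
\begin{itemize}
\item[(i)] $\nu\ge n_1$. Then $Lh^{2+\alpha}\le1$ and $\nu h^{d+2}\rho=1$.
\item[(ii)] $\nu<n_1$ and $\beta\ge3$. Then $Lh^3\ge1$ and $\nu h^{d-1}\rho=L$.
\item[(iii)] $\nu<n_1$ and $2<\beta<3$. Then $Lh^\beta\ge1$, the number $\omega_*:=(\rho/L)^{1/\alpha}$ lies in $[h,1]$, and $\nu h^{d-1}\omega_*=1$.
\end{itemize}

\begin{proof}[\bf Proof of the upper bound in Theorem~\ref{thm:main}]
Let $f\in\FF(\beta,L)$, and let $Q$ be one of the unit cubes. By Markov's inequality, $P(Q^{+3})\le\mu_Q$. With $\nu:=n\mu_Q$ we claim that
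\begin{equation}
\label{eq:cube}
 \Ex\int_Q\|\hat s^{\mathtt H}-s\|^2f\lesssim\mu_Q\,\rho(\nu,L).
\end{equation}
If $\rho(\nu,L)=L$, then $\hat s^{\mathtt H}=0$ on $Q$. By \eqref{eq:a} and \eqref{eq:J} with $h=1$ we have $\int w_{y,2}\|s\|^2f\lesssim L\,P(B(y,2))$. Integration over $y\in Q^{+1}$ gives \eqref{eq:cube}.

Otherwise one of the cases (i)--(iii) applies. We combine \eqref{eq:jensen} with Lemma~\ref{lem:window}, and apply Lemma~\ref{lem:ridge} with $\eps=C_2h$ and Lemma~\ref{lem:edge} to the $3^d$ unit cubes forming $Q^{+1}$. Since $\int_{Q^{+1}}p\lesssim h^d\mu_Q$, we obtain for every $\omega\in[h,1]$ that
\begin{equation}
\label{eq:three}
 \mu_Q^{-1}\Ex\int_Q\|\hat s^{\mathtt H}-s\|^2f\lesssim
 \rho+(h^{-2}+L\omega^\alpha)\min\Bigl\{1,\frac1{\nu h^d}\Bigr\}+\frac{L\omega^{\alpha-1}}{\nu h^{d-1}} .
\end{equation}
For $\beta=2$ this follows directly from \eqref{eq:jensen} and Theorem~\ref{thm:oracle} with $q=q^*$, $\kappa=L$ and $\lambda^{-1}=h^{-2}+L$.

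In cases (i) and (ii) take $\omega=h$. The last two terms of \eqref{eq:three} are then $\lesssim(h^{-2}+Lh^\alpha)/(\nu h^d)$. This is at most $2/(\nu h^{d+2})=2\rho$ in case (i) and at most $2L/(\nu h^{d-1})=2\rho$ in case (ii). In case (iii) take $\omega=\omega_*$. Then $h^{-2}\le Lh^\alpha\le L\omega_*^\alpha=\rho$, and the last term equals $\rho$. This proves \eqref{eq:cube}.

Let $\bar\gamma:=\max\{\gamma,(2\beta-2)/(2\beta+d)\}<1$. The definition of $\rho$ gives $\rho(n\mu,L)\le\mu^{-\bar\gamma}\rho(n,L)$ for $0<\mu\le1$. Consequently,
\[
 \RR(\hat s^{\mathtt H},f)\lesssim\rho(n,L)\sum_Q\mu_Q^{1-\bar\gamma}\lesssim\rho(n,L).
\]
If only one sample of size $n\ge2$ is available, we split it and use $\rho(\lfloor n/2\rfloor,L)\le3\rho(n,L)$. For $n=1$ the estimator is zero and needs no second sample.
\end{proof}

\begin{proof}[\bf Proof of the lower bound in Theorem~\ref{thm:main}]
We use Assouad's method; see \citet[Chapter~2]{Ts}. Let $\nu:=\max\{n,n_0\}$ if $\beta>2$ and $\nu:=\max\{n,n_1\}$ if $\beta=2$. Then $\rho=\rho(\nu,L)=\rho(n,L)$. Choose a spacing $\omega$ and a thickness $\sigma$ by
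\[
 (\omega,\sigma):=(h,h),\quad(1,L^{-1/2}),\quad(\omega_*,\rho^{-1/2})
\]
in cases (i), (ii) and (iii), respectively. In all cases,
\begin{equation}
\label{eq:param}
 \sigma\le h\le\omega\le1,\qquad\rho\sigma^2\le1,\qquad\rho\sigma^2\omega h^{d-1}=1/\nu .
\end{equation}
Moreover $L\omega^{\beta-2}\sigma^2\le1$, with equality in cases (ii) and (iii). By taking $L_0$ large, we can make $h$ and $1/\nu$ as small as we wish.

\smallskip\noindent\textbf{Step 1 (the densities).}
Fix a smooth function $V\ge0$ with $V(x)=0$ for $\|x\|\le1/2$ and $V(x)=\|x\|^2$ for $\|x\|\ge1$. Fix a smooth function $\phi:\R^d\to[0,1]$ which is even in its last argument, has support in $(-1/2,1/2)^d$ and equals $1$ on $[-1/4,1/4]^d$. Put $\psi(z):=z_d\phi(z)$.

Let $y_1,\ldots,y_N$ be the points of $(h\Z)^{d-1}\times\omega\Z$ with norm at most $1/4$. Then $N\asymp(\omega h^{d-1})^{-1}$. The cells $W_j:=y_j+(-h/2,h/2)^d$ are disjoint, and $V=0$ on each of them. For $\xi\in\{-1,1\}^N$ define
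\[
 g_\xi(x):=cL\Bigl(-V(x)-\omega^\beta\sin^2(\pi x_d/\omega)+h^\beta\sum_{j=1}^N\xi_j\psi\bigl(h^{-1}(x-y_j)\bigr)\Bigr),
 \qquad f_\xi:=Z^{-1}\exp(g_\xi).
\]
Changing $\xi_j$ amounts to reflecting $W_j$ in the last coordinate. Hence the normalizing constant $Z$ does not depend on $\xi$. Since $h,\omega\le1$, each of the three terms in the bracket has derivatives of orders $2,\ldots,k$ bounded by a constant, and a $k$-th derivative which is $(\beta-k)$-H\"older with a bounded constant. We fix $c=c(d,\beta)>0$ so small that $f_\xi\in\FF_0(\beta,L)$.

Let $u(x):=\dist(x_d,\omega\Z)/\sigma$. The contribution of the sum over $j$ to $g_\xi$ is at most $c\rho^{1/2}\sigma u\le cu$ in absolute value. The function $L\omega^\beta\sin^2(\pi x_d/\omega)$ is at most $\pi^2u^2$, and in cases (ii) and (iii) it is at least $4u^2$. In case (i) we have $u\le1/2$. In all cases, therefore,
\[
 \exp(g_\xi)\lesssim\exp(-cLV-cu^2)\ \text{ on }\R^d,\qquad
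 \exp(g_\xi)\gtrsim1\ \text{ on }W_j^o:=y_j+[-\tfrac h4,\tfrac h4]^{d-1}\times[-\tfrac\sigma4,\tfrac\sigma4].
\]
Summing over the periods of $u$ shows that $\int\exp(-\|x\|^2-cu^2)\,dx\lesssim\sigma/\omega$, while $\sum_j|W_j^o|\asymp\sigma/\omega$. For $cL\ge2$ it follows that $Z\asymp\sigma/\omega$ and
\[
 \int\exp(\|x\|^2)f_\xi(x)\,dx\le e+C\exp(-cL).
\]
Thus $f_\xi\in\FF(\beta,L)$ if $L_0$ is large.

\smallskip\noindent\textbf{Step 2 (testing).}
Let $\xi$ and $\xi'$ differ only in coordinate $j$. Then $f_\xi=f_{\xi'}$ outside $W_j$, and $|g_\xi-g_{\xi'}|\le2c\rho^{1/2}\sigma u$. By \eqref{eq:param},
\[
 \int\bigl(f_\xi^{1/2}-f_{\xi'}^{1/2}\bigr)^2\lesssim Z^{-1}\rho\sigma^2\int_{W_j}u^2\exp(-cu^2)\lesssim\rho\sigma^2\omega h^{d-1}=1/\nu .
\]
Since $\nu$ is large and $n\le\nu$, Le Cam's inequality gives
\[
 \int\min\{f_\xi^{\otimes n},f_{\xi'}^{\otimes n}\}\ge2^{-1}(1-C/\nu)^{2n}\gtrsim1 .
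\]
On $W_j^o$, the last components of $Dg_\xi$ and $Dg_{\xi'}$ differ by $2c\rho^{1/2}$, and both densities are $\gtrsim Z^{-1}$. Hence every estimator satisfies
\[
 \Ex_\xi\int_{W_j^o}\|\hat s-Dg_\xi\|^2f_\xi+\Ex_{\xi'}\int_{W_j^o}\|\hat s-Dg_{\xi'}\|^2f_{\xi'}\gtrsim\rho\,|W_j^o|/Z .
\]
Averaging over $\xi$ and summing over $j$ yields $2^{-N}\sum_\xi\RR(\hat s,f_\xi)\gtrsim\rho$.
\end{proof}

\subsection{Kernel Density Estimation and Local Moment Matching}

\begin{proof}[\bf Proof of Theorem~\ref{thm:linear}]
In this proof constants may depend on $G_0$ and $G_1$. Write an independent observation from $f_L$ as $X_0=(X',L^{-1/2}\zeta)$. Here $\zeta$ is standard Gaussian, and $X'$ has a fixed Gaussian density $\varphi$ on $\R^{d-1}$. The last component of $s(X_0)$ is $-L^{1/2}\zeta$. We condition on $(X',\zeta)$. The probability that $h^{-1}(X_1-X_0)$ lies in the support of $G_0$ or $G_1$ is then at most $Ch^{d-1}$. By passing to subsequences, it suffices to consider two cases.

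Suppose that $nh^{d-1}$ is bounded. Then $\hat s(X_0)=0$ with conditional probability at least $(1-Ch^{d-1})^n$, which is bounded away from zero. Hence so is $L^{-1}\RR(\hat s,f_L)$.

Suppose that $nh^{d-1}\to\infty$. Then $hL^{1/2}\to\infty$, because $n=O(L^{(d-1)/2})$. By dominated convergence, the conditional mean of $(nh^{d-1})^{-1}\sum_iG_0(h^{-1}(X_i-X_0))$ tends to $\varphi(X')\int G_0(z,0)\,dz\ne0$. Its conditional variance is $O((nh^{d-1})^{-1})$. The corresponding expression with $G_1$ is $O_p(1)$. Thus $\hat s(X_0)=O_p(h^{-1})=o_p(L^{1/2})$, and Fatou's lemma gives $\liminf L^{-1}\RR(\hat s,f_L)\ge\Ex\zeta^2=1$.
\end{proof}

\end{document}
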